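\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\hs}{\Phi^{\mathrm{HT}}_s}
\newcommand{\wt}{\widehat{\theta}}
\newcommand{\eps}{\varepsilon}

\title{Polyak steps without a target value or sparsity inflation\\
for high-dimensional M-estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Polyak with optimal thresholding \cite{source} estimates an $s^*$-sparse
vector $\wt$ without knowing the curvature of the loss $f$. It must be given
$f(\wt)$, and it loses a factor of the restricted condition number $\kappa$ in
both sparsity and squared error. We give a Polyak-type method whose only
problem-dependent input is a sparsity level $s\ge s^*$, with $s=s^*$ allowed.
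Its $s$-sparse estimate reaches the optimal order of precision after
$\mathcal O(\sqrt\kappa)$ gradient evaluations, times a logarithm that does not
involve the dimension, and keeps this precision however long the method runs.
Under weak restricted strong convexity, sparsity and precision are unchanged and
the cost grows by an additive term. A lower bound shows that our condition on the
tolerance parameter has the best possible constant.
\end{abstract}

\section{Introduction}
We study the estimation of an $s^*$-sparse vector $\wt\in\mathbb R^d$ from a convex
empirical loss
\[
f(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i),
\]
where $d$ may far exceed $n$. In this regime the minimizers of $f$ overfit. A
method therefore has to choose how much to regularize as well as how far to step,
and the right choices depend on curvature constants and a noise level that are
rarely known.

Iterative hard thresholding converges linearly if it keeps order $\kappa^2s^*$
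coordinates \cite{jain}. Other thresholding operators \cite{liu} and adaptive
regularization \cite{axiotis} lower this to order $\kappa s^*$. Qiao and Maros
\cite{spolyak} introduced a Polyak step-size for hard thresholding that needs no
smoothness constant and is \emph{rate invariant}: its iteration count does not grow
with $d$. In \cite{source} they combined it with the operators of \cite{liu}. That
result, our starting point, has three costs. It needs the value $f(\wt)$. Its
support size, squared error and sample size each carry an extra factor $\kappa$.
Under the weaker curvature condition suited to logistic regression, this factor
becomes $\kappa^2(1+\|\wt\|^2)$. A double loop in \cite{spolyak} replaces $f(\wt)$
by a lower bound, but its inner length depends on $\kappa$ and on the noise, and
the support is still inflated.

Convex relaxations avoid the loss in precision once they are tuned. Projected and
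proximal gradient methods \cite{fast}, and homotopy methods with or without
acceleration \cite{xiao,linxiao}, converge linearly when given a suitable radius or
final penalty. Parameter-free restart and level methods \cite{adcock,jiang} adapt
to unknown growth of a given objective, but do not choose the penalty. Rules of
Lepski type \cite{lepski} choose it using a design constant \cite{clw} or the noise
level \cite{blt}. The square-root Lasso \cite{sqrt} dispenses with the noise
variance in least squares.

We remove all three costs of \cite{source}, and improve its rate from $\kappa$ to
$\sqrt\kappa$. We know of no earlier first-order method that reaches the optimal
precision under these assumptions from the sparsity level alone. The main
obstacle is that, without $f(\wt)$, the method does not know when it has begun to
fit noise. We show that it need not know. It lowers the regularization
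indefinitely, and changes its estimate only when a new candidate refutes the old
one. The refutation test contains no problem constant and stays valid below the
noise level.

\section{Setup and Background}
Throughout, $f$ is convex and differentiable, $\|\cdot\|$ is the Euclidean norm,
and $C$ denotes universal constants. A \emph{call} evaluates $f$ and $\nabla f$ at
one point. We write $D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

\subsection{Function regularity}
We use the restricted strong convexity (RSC) and restricted smoothness (RSS)
conditions of \cite{source}, which come from \cite{fast,loh}. Here $\mu,L>0$ and
$\tau\ge0$.

\begin{assumption}[RSC]\label{a:rsc}
$D(x,y)\ge\frac\mu2\|x-y\|^2-\frac\tau2\|x-y\|_1^2$ for all $x,y$.
\end{assumption}
\begin{assumption}[RSS]\label{a:rss}
$D(x,y)\le\frac L2\|x-y\|^2+\frac\tau2\|x-y\|_1^2$ for all $x,y$.
\end{assumption}
\begin{assumption}[weak RSC]\label{a:weak}
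$D(x,y)\ge\big(\frac\mu2\|x-y\|^2-\frac\tau2\|x-y\|_1^2\big)/\max\{1,\|x-y\|\}$
for all $x,y$.
\end{assumption}

Our guarantees use Assumption~\ref{a:rsc} or~\ref{a:weak} only for $y=\wt$ and for
the single pair $(x,y)=(\mathbf e_1,0)$, where $\mathbf e_1$ is the first basis
vector. We set $\kappa=L/\mu$. This is at most the condition number
$\bar\kappa=(L+3\tau s)/(\mu-3\tau s)$ of \cite{source}. Our requirement on the
tolerance $\tau$ is
\begin{equation}\label{eq:tol}
4\tau s\le(1-\zeta)^2\mu,\qquad \zeta\in(0,1/2].
\end{equation}
The reader may fix $\zeta=1/2$, so that \eqref{eq:tol} reads $16\tau s\le\mu$.
Smaller values serve only to approach the threshold $\mu=4\tau s$.

\subsection{Sparsifying operator}
The operator $\hs$ keeps $s$ entries of largest magnitude and zeroes the rest. We
use it to form estimates. The search itself is regularized through
\[
N(v)=\max\Big\{\|v\|,\frac{\|v\|_1}{2\sqrt s}\Big\},\qquad
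P(v)=\frac{\|v\|_1}{2\sqrt s}+\frac\zeta2\|v\|,\qquad F_\lambda=f+\lambda P.
\]
The norms $N$ and $P$ satisfy $\frac\zeta2N\le P\le\frac54N$. At a point $y$, put
$g_y=\nabla f(y)+\frac{\zeta\lambda}2\,y/\|y\|$, with $0/0=0$. Then
\[
m_y(z)=f(y)+\frac{\zeta\lambda}2\|y\|+\langle g_y,z-y\rangle
+\frac{\lambda\|z\|_1}{2\sqrt s}
\]
is a convex minorant of $F_\lambda$.

Polyak's step is the projection onto a sublevel set of a linear minorant. We
project onto the polyhedron $\{z:m_y(z)\le\bar F,\ \|z-x\|_1\le2\sqrt s\,r\}$
instead. When this set is nonempty, the projection of $z'$ minimizes
\[
\tfrac12\|z-(z'-\gamma g_y)\|^2+\tfrac{\gamma\lambda}{2\sqrt s}\|z\|_1+\nu\|z-x\|_1,
\]
where $\gamma,\nu\ge0$ are the multipliers of the two constraints. It is a gradient
step of size $\gamma$ followed by coordinatewise thresholding, which is soft
thresholding if $\nu=0$. The multipliers maximize a concave function of two
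variables that takes $\mathcal O(d)$ operations and no calls to evaluate. We treat
the projection as exact.

\subsection{Statistical models}\label{sec:stat}
In a generalized linear model (GLM), the design $X\in\mathbb R^{n\times d}$ has
rows $x_i^\top$ and columns $X_j$. The responses are independent, with densities
$\exp\{(y\,x_i^\top\theta^*-\psi(x_i^\top\theta^*))/c(\sigma)\}$ with respect to a
base measure, and $\psi''$ is bounded. The loss is
$f(\theta)=\frac1n\sum_i(\psi(x_i^\top\theta)-y_ix_i^\top\theta)$. Since $D$ does
not involve the responses, the assumptions above are conditions on $X$.

For linear regression with independent $\mathcal N(0,\Sigma)$ rows,
Assumptions~\ref{a:rsc} and~\ref{a:rss} hold with high probability with
$\mu=\sigma_{\min}(\Sigma)/2$, $L=2\sigma_{\max}(\Sigma)$ and
$\tau=C\max_j\Sigma_{jj}\log d/n$ \cite{fast}. For logistic regression the relevant
condition is Assumption~\ref{a:weak} with $y$ in a bounded set, again with $\tau$
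of order $\log d/n$ \cite{loh}.

\section{Main Results}
Algorithm~\ref{alg:probe} tries to lower $F_\lambda$ by an amount proportional to a
trial radius $r$. Algorithm~\ref{alg:main} enlarges $r$ until this attempt fails;
we call this a \emph{sweep}. A \emph{stage} repeats sweeps until their final radius
stops halving. The estimate is then tested against a new candidate, and $\lambda$
is halved.

Several ingredients are borrowed. The probe is an accelerated level, or Polyak
minorant, iteration \cite{lan,boyd,deng}. Adjustable targets appear in
\cite{goffin}, moving $\ell_1$ balls in \cite{radar}, and continuation in $\lambda$
in \cite{xiao,linxiao}. Comparing estimates along a path is Lepski's idea
\cite{lepski}. What is new is the test in lines 9--10, whose width comes from the
failed radius and the thresholding residual, together with the analysis.

\begin{algorithm}[ht]
\caption{$\textsc{Probe}(x,\lambda,r)$}\label{alg:probe}
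\begin{algorithmic}[1]
\State $\delta=\zeta\lambda r/16$,\quad $\bar F=F_\lambda(x)-2\delta$,\quad $w_0=z_0=x$
\For{$t=1,2,\dots$}
\State $\alpha_t=2/(t+1)$,\quad $y_t=(1-\alpha_t)w_{t-1}+\alpha_tz_{t-1}$
\State $Z_t=\{z:m_{y_t}(z)\le\bar F,\ \|z-x\|_1\le2\sqrt s\,r\}$;
 \textbf{fail} if $Z_t=\emptyset$
\State $z_t=$ Euclidean projection of $z_{t-1}$ onto $Z_t$;
 \textbf{fail} if $\sum_{i\le t}\|z_i-z_{i-1}\|^2>r^2$
\State $w_t=(1-\alpha_t)w_{t-1}+\alpha_tz_t$;
 \textbf{return} $w_t$ if $F_\lambda(w_t)\le F_\lambda(x)-\delta$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Target-free Sparse Polyak}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} function $f$, sparsity level $s$
\State $x=\theta=0$,\quad $\beta=2D(\mathbf e_1,0)$,\quad
 $\lambda_0=\|\hs(\nabla f(0))\|$; stop if $\lambda_0=0$
\For{$k=0,1,\dots$}
\State $\lambda_k=2^{-k}\lambda_0$,\quad $r\gets\infty$
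\Repeat
\State $r_{\rm old}\gets r$,\quad $r\gets\lambda_k/\beta$
\State \textbf{while} $\textsc{Probe}(x,\lambda_k,r)$ returns a point $w$
 \textbf{do} $x\gets w$,\ $r\gets9r/8$
\Until{$r>r_{\rm old}/2$}
\State $c_k=\hs(x)$,\quad $\rho_k=\max\{r,N(x-c_k)\}$
\State \textbf{if} $\|\theta-c_k\|>24\rho_k$ \textbf{then} $\theta\gets c_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\theta_T$ be the value of $\theta$ after $T$ calls, with $\theta_T=0$ if
$\lambda_0=0$. It is always $s$-sparse.

\begin{theorem}\label{thm:main}
Let $f$ be convex and satisfy Assumption~\ref{a:rss}, and let \eqref{eq:tol} hold.
Let $\wt$ be any $s$-sparse vector, and let $\xi>0$ be any number with
$\xi\ge\|\hs(\nabla f(\wt))\|$. Put
\[
T_0=C\zeta^{-2}\sqrt\kappa\,\log\big(2+L\|\wt\|/\xi\big).
\]
\emph{(i)} Under Assumption~\ref{a:rsc}, for every $T\ge T_0$,
\begin{equation}\label{eq:main}
\|\theta_T-\wt\|\le\frac{C\,\xi}{\zeta^2\mu}.
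\end{equation}
\emph{(ii)} Under Assumption~\ref{a:weak}, if $\xi\le\zeta\mu/640$, then
\eqref{eq:main} holds for every
\[
T\ge T_0+C\zeta^{-2}\Big(\sqrt{\kappa\|\wt\|}+\|\wt\|\Big).
\]
\end{theorem}

Neither $\wt$ nor $\xi$ is given to the algorithm, so a single run satisfies the
theorem for all of them. Letting $\xi$ vary shows linear convergence down to a
radius of order $\|\hs(\nabla f(\wt))\|/\mu$, and to $\wt$ itself if
$\nabla f(\wt)=0$. Neither $d$ nor $s$ appears in the number of calls, so the
method is rate invariant.

Table~\ref{tab} compares the choice $s=s^*$, $\zeta=1/2$ with earlier guarantees.
The conditions $s\ge320\bar\kappa s^*$ and $\mu>3\tau s$ used in \cite{source}
imply \eqref{eq:tol} at every sparsity level between $s^*$ and $s/6$. Exact
knowledge of $s^*$ is therefore not needed.

\begin{table}[ht]
\centering\small
\caption{Guarantees up to universal constants. Here
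$\eps_*=\|\Phi^{\rm HT}_{s^*}(\nabla f(\wt))\|$, $M=1+\|\wt\|^2$, and $\Lambda$ is
the logarithmic accuracy factor. Each row needs $\mu/\tau$ to be at least of the
order of its sparsity.}\label{tab}
\begin{tabular}{llcccc}
\toprule
Curvature&Result&Uses $f(\wt)$&Sparsity&Squared error&Calls\\
\midrule
RSC&\cite[Thm.~1]{spolyak}&yes&$\bar\kappa^2s^*$&$\bar\kappa^2\eps_*^2/\mu^2$&$\bar\kappa\Lambda$\\
&\cite[Thm.~1]{source}&yes&$\bar\kappa s^*$&$\bar\kappa\eps_*^2/\mu^2$&$\bar\kappa\Lambda$\\
&Theorem~\ref{thm:main}(i)&no&$s^*$&$\eps_*^2/\mu^2$&$\sqrt\kappa\Lambda$\\
\midrule
weak RSC&\cite[Thm.~1]{source}&yes&$M\bar\kappa^2s^*$&$M\bar\kappa^2\eps_*^2/\mu^2$&
$\bar\kappa\Lambda+M\bar\kappa^2\log M$\\
&Theorem~\ref{thm:main}(ii)&no&$s^*$&$\eps_*^2/\mu^2$&
$\sqrt\kappa\Lambda+\sqrt\kappa M^{1/4}+M^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

A support nearly linear in $\kappa$ is conditionally necessary for efficiently
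matching the best $s^*$-sparse \emph{objective value} \cite{barrier}. There is no
conflict, because Theorem~\ref{thm:main}, like the theorem of \cite{source}, bounds
the distance to $\wt$. The constant $\zeta$ can also be removed from the method.

\begin{corollary}[Unknown margin]\label{cor:margin}
Run copies of Algorithm~\ref{alg:main} with $\zeta=2^{-j}$, $j\ge1$, giving copy
$j$ the calls whose index is an odd multiple of $2^{j-1}$. To form an estimate,
sort all triples $(\lambda_k,c_k,\rho_k)$ produced so far by decreasing $\lambda_k$,
and apply line 10 along this list from $\theta=0$. If $\mu>4\tau s$, then
Theorem~\ref{thm:main} holds for this estimate, where $\zeta$ is the largest
$2^{-j}$ satisfying \eqref{eq:tol} and the numbers of calls are multiplied by
$C/\zeta$.
\end{corollary}

The constant $4$ is familiar from a sufficient condition for $\ell_1$ recovery
\cite{kashin}. No first-order method can lower it, even if dense estimates are
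allowed.

\begin{theorem}\label{thm:lower}
For each $\chi\in(0,4)$ there are $L\ge1$ and an integer $m$ with the following
property. Let $s\ge1$, $\xi\in(0,1]$, $d=ms$ and $\mu=1=\chi\tau s$. Consider any
randomized method that makes at most $T$ calls and returns $\theta\in\mathbb R^d$.
There are a convex $f$ satisfying Assumptions~\ref{a:rsc} and~\ref{a:rss} and an
$s$-sparse $\wt$, with $\|\wt\|\le\sqrt2$ and $\|\nabla f(\wt)\|\le\xi$, such that
\[
\mathbb P\big(\|\theta-\wt\|<1/2\big)\le(T+1)\exp\big(-\xi^2s/(2L^2)\big).
\]
\end{theorem}

Thus, for a fixed ratio $\mu/(\tau s)$ and a small fixed $\xi$, an error of order
$\xi/\mu$ takes a number of calls independent of $s$ and $d$ if the ratio exceeds
$4$. It can take exponentially many in $s$ if the ratio is below $4$.

Three other features of Theorem~\ref{thm:main}(i) cannot be improved. For the
first two, take $f(\theta)=\frac\mu2\|\theta-\mathbf 1\|^2$ and $\tau=0$.
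\begin{itemize}
\item \emph{The precision.} If $d\ge2s$, the zero vector and the indicator of $s$
coordinates both have $\|\hs(\nabla f)\|=\mu\sqrt s$, and they are $\sqrt s$ apart.
Any estimate has error at least $\|\hs(\nabla f(\wt))\|/(2\mu)$ for one of them.
\item \emph{The input $s$.} The guarantee for $s=d$, $\wt=\mathbf 1$ forces
$\theta_T\to\mathbf 1$. The one for $s=1$, $\wt=0$ forces $\|\theta_T\|\le C$
eventually. For large $d$, a method given only $f$ cannot satisfy both.
\item \emph{The rate.} The case $s=d$, $\tau=0$ is smooth strongly convex
minimization, where dimension-free bounds need the factor $\sqrt\kappa$ \cite{ny}.
\end{itemize}

\begin{corollary}[Linear regression and GLMs]\label{cor:glm}
In the model of Section~\ref{sec:stat}, let $\|\theta^*\|_0\le s$. Fix a design
satisfying Assumption~\ref{a:rss} and either Assumption~\ref{a:rsc}
or~\ref{a:weak}, with $16\tau s\le\mu$. For $p\in(0,1)$ put
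\[
\varsigma^2=c(\sigma)\|\psi''\|_\infty\max_j\frac{\|X_j\|^2}n,\qquad
\xi=2\varsigma\sqrt{\frac{s\log(2d/(sp))}n}.
\]
Under Assumption~\ref{a:weak}, suppose also that $\xi\le\mu/1280$. With probability
at least $1-p$, Algorithm~\ref{alg:main} with $\zeta=1/2$ satisfies
\[
\|\theta_T-\theta^*\|^2\le C\,\frac{\varsigma^2s\log(2d/(sp))}{n\mu^2}
\]
for all $T$ in the range given by Theorem~\ref{thm:main} with $\wt=\theta^*$.
\end{corollary}

For Gaussian linear regression and $s=s^*$, it suffices that
$n\ge Cs^*\log d\,\max_j\Sigma_{jj}/\sigma_{\min}(\Sigma)$. Both this sample size
and the squared error are smaller than in \cite[Corollary~2]{source} by a factor of
order $\bar\kappa$, and neither $\sigma$ nor $f(\theta^*)$ is used.

\section{Conclusion}
The sparsity level alone is enough to reach and keep the optimal order of
precision, at an accelerated and dimension-free rate, whenever $\mu>4\tau s$. The
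improvements are in order of magnitude. Our universal constants are unoptimized and
worse than those of \cite{source} (the proof gives $10^4$ in \eqref{eq:main}), and
we report no experiments. Unlike in \cite{source}, the points at which gradients
are evaluated need not be sparse, although every estimate is.

\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:main}}
Put $\eps=\|\hs(\nabla f(\wt))\|$ and $q=1-\zeta$. Let $R=\infty$ under
Assumption~\ref{a:rsc} and $R=1$ under Assumption~\ref{a:weak}. In both cases
$\mu-\tau\le\beta\le L+\tau$. Since $\tau s\le\mu/4$, it follows that
\begin{equation}\label{eq:beta}
L\ge\mu/2,\qquad \tau s\le L/2,\qquad 3\mu/4\le\beta\le3L/2.
\end{equation}

For a point $x$ write $\Delta=x-\wt$, $a=\|\Delta\|$ and
$b=\|\Delta\|_1/(2\sqrt s)$. By \eqref{eq:tol},
$\mu a^2-\tau\|\Delta\|_1^2\ge\mu(a^2-q^2b^2)$, which is at least $\mu a(a-qb)$
when $a\ge qb$. Convexity gives $D\ge0$, so
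\begin{equation}\label{eq:curv}
D(x,\wt)\ge\tfrac\mu2\min\{a,R\}\,(a-qb)_+ .
\end{equation}
The entries of $\nabla f(\wt)$ outside its $s$ largest are at most $\eps/\sqrt s$
in magnitude. Hence
\begin{equation}\label{eq:noise}
|\langle\nabla f(\wt),\Delta\rangle|\le\eps(a+2b)\le3\eps N(\Delta).
\end{equation}

We also need two relations between $\lambda_0$ and $\wt$:
\begin{equation}\label{eq:init}
\min\{\|\wt\|,R\}\le4(\lambda_0+\eps)/\mu,\qquad \lambda_0\le\eps+3L\|\wt\|.
\end{equation}
Both are trivial if $\wt=0$. For the first, apply \eqref{eq:curv} at $x=0$, where
$b\le a/2$, and use
$D(0,\wt)\le\langle\nabla f(\wt)-\nabla f(0),\wt\rangle\le(\eps+\lambda_0)\|\wt\|$.
For the second, let $v$ be any $s$-sparse vector with $\|v\|=\|\wt\|$. The function
$D(\cdot,\wt)$ is convex and nonnegative, so
$\langle\nabla f(0)-\nabla f(\wt),v\rangle\le D(v,\wt)\le2(L+\tau s)\|\wt\|^2$.
Now maximize over $v$ and use \eqref{eq:beta}.

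The first three lemmas describe the method while $\lambda$ is above the noise
level. The fourth shows that later stages do no harm.

\begin{lemma}[Probe]\label{lem:probe}
Suppose $4\tau s\le\mu$, $\lambda>0$ and $r\ge\lambda/\beta$. Then
$\textsc{Probe}(x,\lambda,r)$ stops within
\begin{equation}\label{eq:cost}
C\Big(\sqrt{\frac{Lr}{\zeta\lambda}}+\frac{\mu r}{\zeta\lambda}\Big)
\end{equation}
calls. If it fails, then
\begin{equation}\label{eq:cert}
F_\lambda(x)-F_\lambda(v)\le\tfrac{\zeta\lambda}8\max\{r,N(v-x)\}
\qquad\text{for all }v.
\end{equation}
\end{lemma}
\begin{proof}
Let $d_t=\|z_t-z_{t-1}\|$. Suppose that some $v$ has $N(v-x)\le r$ and
$F_\lambda(v)\le\bar F$. Then $v\in Z_t$ for all $t$, so
$\|z_t-v\|^2\le\|z_{t-1}-v\|^2-d_t^2$. Thus $\sum_td_t^2\le r^2$, and the probe
cannot fail. Failure therefore implies $F_\lambda(x)-F_\lambda(v)\le2\delta$
whenever $N(v-x)\le r$. If $N(v-x)>r$, apply this to $x+r(v-x)/N(v-x)$ and use
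convexity. This proves \eqref{eq:cert}.

Suppose that the probe computes $w_t$. We have $w_t-y_t=\alpha_t(z_t-z_{t-1})$ and
$\|z_t-z_{t-1}\|_1\le4\sqrt s\,r$. Linearizing $\frac{\zeta\lambda}2\|\cdot\|$ at
$y_t$ causes an error of at most $\zeta\lambda\|w_t-y_t\|$ at $w_t$. With
Assumption~\ref{a:rss} and $8\tau s\le2\mu$, this gives
\[
F_\lambda(w_t)\le m_{y_t}(w_t)+\tfrac L2\alpha_t^2d_t^2+2\mu\alpha_t^2r^2
+\zeta\lambda\alpha_td_t .
\]
Since $m_{y_t}$ is a convex minorant,
$m_{y_t}(w_t)\le(1-\alpha_t)F_\lambda(w_{t-1})+\alpha_t\bar F$. Hence
$A_t=t(t+1)(F_\lambda(w_t)-\bar F)$ satisfies $A_0=0$ and
\[
A_t\le A_{t-1}+2Ld_t^2+8\mu r^2+2\zeta\lambda td_t.
\]
We sum, using $\sum_{i\le t}d_i^2\le r^2$ and its consequence
$\sum_{i\le t}id_i\le t^{3/2}r$, to get
\[
F_\lambda(w_t)-\bar F\le\frac{2Lr^2}{t^2}+\frac{8\mu r^2}t+\frac{2\zeta\lambda r}{\sqrt t}.
\]
Each term is at most $\delta/3$ once
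$t\ge\max\{\sqrt{96Lr/(\zeta\lambda)},\,384\mu r/(\zeta\lambda),\,96^2\}$, and then
the probe returns. An iteration takes two calls. Additive constants are absorbed in
\eqref{eq:cost}, because $Lr/(\zeta\lambda)\ge1$ by \eqref{eq:beta}.
\end{proof}

Define the nondecreasing function $E$ and the normalized gap $\Gamma_\lambda$ by
\[
E(\lambda)=\frac{2\lambda}\mu+2\|\wt\|\,\mathbb I\{\lambda>\mu R/4\},\qquad
\Gamma_\lambda(x)=\frac{F_\lambda(x)-F_\lambda(\wt)}\lambda+E(\lambda).
\]
The next bound is a form of approximate sharpness \cite{adcock}.

\begin{lemma}[Growth]\label{lem:growth}
If $\lambda>0$ and $\lambda\ge12\eps/\zeta$, then
$\Gamma_\lambda(x)\ge\frac\zeta4N(x-\wt)$ for all $x$.
\end{lemma}
\begin{proof}
Write $N=N(\Delta)$. By \eqref{eq:noise} and $3\eps\le\zeta\lambda/4$, it suffices
to show that
\[
D(x,\wt)+\lambda\big(P(x)-P(\wt)\big)\ge\tfrac{\zeta\lambda}2N-\lambda E(\lambda).
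\]
If $\lambda>\mu R/4$, this follows from $D\ge0$ and
$P(x)-P(\wt)\ge P(\Delta)-2P(\wt)\ge\frac\zeta2N-2\|\wt\|$.

Let $\lambda\le\mu R/4$. Sparsity of $\wt$ gives
$\|x\|_1-\|\wt\|_1\ge\|\Delta\|_1-2\sqrt s\|\Delta\|$, so
$P(x)-P(\wt)\ge b-a-\frac\zeta2N$. It remains to prove that
\[
D(x,\wt)+\lambda(b-a)\ge\zeta\lambda N-2\lambda^2/\mu .
\]
If $a\le qb$, then $N=b$ and $b-a\ge\zeta b$, which is enough. Otherwise
$N\le a/q$. The identity $b-a=\zeta a/q-(a-qb)/q$, together with \eqref{eq:curv}
and $q\ge1/2$, gives
\[
D(x,\wt)+\lambda(b-a)\ge\zeta\lambda N+(a-qb)\big(\tfrac\mu2\min\{a,R\}-2\lambda\big).
\]
The last product can be negative only if $a<R$. When it is negative, it is at least
$a(\mu a/2-2\lambda)\ge-2\lambda^2/\mu$.
\end{proof}

Let $x_k$ and $r_k$ be the values of $x$ and $r$ at the end of stage $k$, and put
$x_{-1}=0$.

\begin{lemma}[Stages above the noise level]\label{lem:stage}
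If $\lambda_k>0$ and $\lambda_k\ge12\eps/\zeta$, then stage $k$ ends, with
\[
\Gamma_{\lambda_k}(x_k)\le2E(\lambda_k),\qquad
\max\{r_k,N(x_k-\wt)\}\le8E(\lambda_k)/\zeta .
\]
It takes at most $C(\sqrt{\kappa u_k}/\zeta+u_k/\zeta^2)$ calls, where
$u_k=\mu E(4\lambda_k)/\lambda_k$.
\end{lemma}
\begin{proof}
We use induction on $k$. Write $\lambda=\lambda_k$, $E=E(\lambda)$ and
$\Gamma=\Gamma_\lambda$. A successful probe of radius $r'$ lowers $\Gamma$ by at
least $\zeta r'/16$. When a sweep reaches radius $r$, its successful radii sum to
$8(r-\lambda/\beta)$. Moreover $\Gamma\ge0$ by Lemma~\ref{lem:growth}, and
$\zeta\lambda/\beta\le E/3$ by \eqref{eq:beta}. So a sweep started at $x'$ ends, at
a radius $r$ with
\begin{equation}\label{eq:sweep1}
\zeta r\le E/3+2\Gamma(x').
\end{equation}
At its final point $x$, \eqref{eq:cert} with $v=\wt$ and Lemma~\ref{lem:growth}
give $\Gamma(x)\le E+\max\{\zeta r/8,\Gamma(x)/2\}$. Hence
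\begin{equation}\label{eq:sweep2}
\Gamma(x)\le\max\{2E,\ E+\zeta r/8\}.
\end{equation}

Final radii are at least $\lambda/\beta$, so they cannot halve forever. The stage
therefore ends, after at least two sweeps. Apply \eqref{eq:sweep1} to the last
sweep and \eqref{eq:sweep2} to the one before it. Since $r_{\rm old}<2r_k$,
\[
\zeta r_k\le E/3+\max\{4E,\ 2E+\zeta r_k/2\},
\]
so $\zeta r_k\le5E$. Now \eqref{eq:sweep2} gives $\Gamma(x_k)\le2E$, and
Lemma~\ref{lem:growth} gives $N(x_k-\wt)\le8E/\zeta$.

To bound the cost, we show that $\Gamma(x_{k-1})\le6E(4\lambda)$. For $k\ge1$, use
$F_\lambda=\frac32F_{2\lambda}-\frac12F_{4\lambda}$. The induction hypothesis at
$2\lambda$ and Lemma~\ref{lem:growth} at $4\lambda$ give
\[
F_\lambda(x_{k-1})-F_\lambda(\wt)\le3\lambda E(2\lambda)+2\lambda E(4\lambda),
\]
and the claim follows. For $k=0$, convexity gives
$F_\lambda(0)-F_\lambda(\wt)\le\lambda_0\|\wt\|$, so it suffices that
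$\|\wt\|\le E(4\lambda_0)$. This is immediate if $4\lambda_0>\mu R/4$. Otherwise
$8\lambda_0/\mu<R$, and it follows from \eqref{eq:init} and $\eps\le\lambda_0$.

The gap $\Gamma$ does not increase during the stage. By \eqref{eq:sweep1}, every
radius is thus at most $\bar r=13E(4\lambda)/\zeta$. Radii grow geometrically
within a sweep, and the final radii of all sweeps but the last decrease
geometrically. The sum of \eqref{eq:cost} over the stage is therefore at most a
constant times its value at $\bar r$.
\end{proof}

The last lemma puts no lower bound on $\lambda$. It also does not need
\eqref{eq:tol} to hold for the value of $\zeta$ that the algorithm uses.

\begin{lemma}[The test is safe]\label{lem:safe}
Suppose $4\tau s\le\mu$. Let $(\lambda,c,\rho)$ come from any completed stage, run
with any $\zeta\in(0,1/2]$, and suppose that $B=(25\lambda+57\eps)/\mu<R$. If
line 10 maps an arbitrary $\theta$ to $\theta^+$, then
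\[
\|\theta^+-\wt\|\le\max\{\|\theta-\wt\|,B\}.
\]
\end{lemma}
\begin{proof}
We may assume $\|\theta-c\|>24\rho$, so that $\theta^+=c$. Put $h=\|c-\wt\|$. If
$h\le12\rho$, then $\|\theta-\wt\|>12\rho\ge h$ and we are done.

Let $h>12\rho$, and let $x$ and $r$ be the final point and radius of the stage. The
vector $c-\wt$ is $2s$-sparse, and $\max\{r,N(x-c)\}<h/12$. For $\Delta=x-\wt$ this
gives
\[
a\ge\tfrac{11}{12}h,\qquad b\le\big(\tfrac1{\sqrt2}+\tfrac1{12}\big)h,\qquad
a-b\ge\tfrac h8,\qquad \max\{r,N(\Delta)\}\le\tfrac{13}{12}h .
\]
Inequality \eqref{eq:curv} holds with $q=1$, so
$D(x,\wt)\ge\frac{11}{192}\mu h\min\{h,R\}$. The last probe of the stage failed at
$(x,\lambda,r)$. By \eqref{eq:cert}, \eqref{eq:noise} and $P\le\frac54N$,
\begin{align*}
D(x,\wt)&=F_\lambda(x)-F_\lambda(\wt)-\lambda\big(P(x)-P(\wt)\big)
-\langle\nabla f(\wt),\Delta\rangle\\
&\le\big(\tfrac\lambda{16}+\tfrac{5\lambda}4+3\eps\big)\tfrac{13}{12}h .
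\end{align*}
Therefore $\min\{h,R\}\le\frac{208}{11\mu}(\frac{21}{16}\lambda+3\eps)\le B$. As
$B<R$, we conclude that $h\le B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal B$ be the closed ball of radius $10^4\xi/(\zeta^2\mu)$ around $\wt$.
For $\lambda\le24\xi/\zeta$, the number $B$ in Lemma~\ref{lem:safe} is at most
$629\xi/(\zeta\mu)$, which is less than $R$ in both cases of the theorem. Hence:
\begin{equation}\label{eq:stay}
\text{no stage with $\lambda\le24\xi/\zeta$ moves $\theta$ out of $\mathcal B$.}
\end{equation}
A stage that never ends does not change $\theta$ at all.

If $\lambda_0<12\xi/\zeta$, then \eqref{eq:init} gives
$\min\{\|\wt\|,R\}\le50\xi/(\zeta\mu)<R$. So $0\in\mathcal B$, and \eqref{eq:stay}
proves \eqref{eq:main} for all $T$.

Otherwise let $K$ be the last index with $\lambda_K\ge12\xi/\zeta$. Then
$\lambda_K<24\xi/\zeta\le\mu R/4$, so $E(\lambda_K)=2\lambda_K/\mu$. Hard
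thresholding gives a best $s$-sparse approximation in both $\ell_1$ and $\ell_2$,
so $N(x_K-c_K)\le N(x_K-\wt)$. Lemma~\ref{lem:stage} yields
\[
\rho_K\le\frac{16\lambda_K}{\zeta\mu},\qquad
\|c_K-\wt\|\le\frac{32\lambda_K}{\zeta\mu}.
\]
Whatever the previous estimate was, after line 10 we have
$\|\theta-c_K\|\le24\rho_K$. Thus
$\|\theta-\wt\|\le416\lambda_K/(\zeta\mu)<10^4\xi/(\zeta^2\mu)$. By \eqref{eq:stay},
$\theta$ remains in $\mathcal B$ from then on.

It remains to count the calls in stages $0,\dots,K$. By \eqref{eq:init},
$K+1\le\log_2(2+L\|\wt\|/\xi)$. In Lemma~\ref{lem:stage},
\[
u_k=8+\frac{2\mu\|\wt\|}{\lambda_k}\,\mathbb I\{\lambda_k>\mu R/16\}.
\]
Since $\kappa\ge1/2$, the first term contributes at most
$C\zeta^{-2}\sqrt\kappa\,(K+1)$ calls. The second term vanishes if $R=\infty$. If
$R=1$, its nonzero values double with $k$ and are at most $32\|\wt\|$. They
contribute at most $C\zeta^{-2}\big((\kappa\|\wt\|)^{1/2}+\|\wt\|\big)$ calls.
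\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We hide a nearly flat direction in a quadratic. Choose an integer $m\ge2$ and then
$\omega\in(0,1)$ such that $2\sqrt{1-1/m}-\omega\sqrt m\ge\sqrt\chi$. Put
$L=8/\omega^2$ and $\eta=\xi/L\le\omega^2/8$.

Split the coordinates into $s$ blocks of size $m$, and pick one coordinate from
each block, uniformly and independently. Let $\wt$ equal $(s(1-1/m))^{-1/2}$ on
these coordinates and zero elsewhere. Put $\bar\theta=\mathbb E\wt$ and
$u=\wt-\bar\theta$. Then
\[
\|\wt\|\le\sqrt2,\qquad \|u\|=1,\qquad \|u\|_1=2\sqrt{s(1-1/m)}.
\]
With $z=\theta-\bar\theta$, define
\[
h(z)=\langle u,z\rangle-\eta\|z\|,\qquad
f(\theta)=\tfrac L4\big(\|z\|^2-h(z)_+^2\big).
\]
This function is continuously differentiable, and
$\|\nabla f(\wt)\|=\frac L2(1-(1-\eta)^2)\le\xi$.

\emph{Regularity.} Let $\phi$ be the restriction of $f$ to a line with unit
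direction $v$. As $h$ is concave, $\{h>0\}$ meets the line in an open interval,
which does not contain $z=0$. Outside this interval $\phi$ is quadratic with
$\phi''=L/2\ge1$. Inside it,
\[
\phi''=\frac L2\Big(1-\langle\nabla h,v\rangle^2
+\frac{\eta h}{\|z\|}\Big(1-\frac{\langle z,v\rangle^2}{\|z\|^2}\Big)\Big),
\qquad \nabla h=u-\frac{\eta z}{\|z\|}.
\]
Here $0<h\le\|z\|$ and $\|\nabla h\|^2=1-2\eta\langle u,z\rangle/\|z\|+\eta^2\le1$.
So $0\le\phi''\le L$, which gives convexity and Assumption~\ref{a:rss}.

For Assumption~\ref{a:rsc} it suffices that $\phi''\ge1-\tau\|v\|_1^2$. If $v$ is
within distance $\omega$ of $u$ or $-u$, then
$\|v\|_1\ge\|u\|_1-\omega\sqrt{ms}\ge\sqrt{\chi s}$, so the right side is
nonpositive. Otherwise $|\langle u,v\rangle|\le1-\omega^2/2$. Inside the interval
we then have $|\langle\nabla h,v\rangle|\le1-\omega^2/4$ and
$\phi''\ge L\omega^2/8=1$.

\emph{Indistinguishability.} For fixed $z$, the variable $\langle u,z\rangle$ is a
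sum of independent centered terms, one per block. The term of block $j$ lies in an
interval of length at most $2\|z^{(j)}\|/\sqrt s$, where $z^{(j)}$ is that block of
$z$. Hoeffding's inequality gives $\mathbb P(h(z)>0)\le e^{-\eta^2s/2}$.

Fix the random seed of the method and run it on
$f_0(\theta)=\frac L4\|\theta-\bar\theta\|^2$. Its queries and its output do not
depend on $u$. With probability at least $1-(T+1)e^{-\eta^2s/2}$, all of these
points have $h\le0$. On that event $f$ and $f_0$ give the same answers, so the
method returns the same $\theta$ on $f$, and
\[
\|\theta-\wt\|^2=\|z-u\|^2\ge\|z\|^2-2\eta\|z\|+1\ge1-\eta^2\ge1/4 .
\]
Averaging over the seed and $u$ shows that some $u$ satisfies the claimed bound.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:margin} and~\ref{cor:glm}}
\begin{proof}[Proof of Corollary~\ref{cor:margin}]
All copies share the same $\lambda_0$. Lemma~\ref{lem:safe} applies to the triples
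of every copy, and hence so does \eqref{eq:stay}. This settles the case
$\lambda_0<12\xi/\zeta$ as before. Otherwise, consider the copy with parameter
$\zeta$. It receives at least $\lfloor\zeta T\rfloor$ of the first $T$ calls, so its
$K$th triple is in the list after the stated number of calls. Processing this
triple puts $\theta$ in $\mathcal B$, whatever came before. The triples after it
have $\lambda\le\lambda_K<24\xi/\zeta$, so \eqref{eq:stay} keeps $\theta$ there.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:glm}]
Put $t_i=x_i^\top\theta^*$ and $c=c(\sigma)$. For real $v$,
\[
\log\mathbb E\,e^{v(y_i-\psi'(t_i))}
=\frac{\psi(t_i+cv)-\psi(t_i)-cv\psi'(t_i)}c\le\frac{c\|\psi''\|_\infty v^2}2 .
\]
So each entry $g_j$ of $g=\nabla f(\theta^*)$ satisfies
$\mathbb Ee^{vg_j}\le e^{v^2\varsigma^2/(2n)}$. Integrating this over
$v\sim\mathcal N(0,n/(2\varsigma^2))$ gives
$\mathbb Ee^{ng_j^2/(4\varsigma^2)}\le\sqrt2$. By Jensen's inequality over the $s$
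largest entries,
\[
\mathbb E\exp\Big(\frac{n\|\hs(g)\|^2}{4\varsigma^2s}\Big)
\le\frac1s\sum_{j=1}^d\mathbb Ee^{ng_j^2/(4\varsigma^2)}\le\frac{2d}s .
\]
Markov's inequality gives $\|\hs(g)\|\le\xi$ with probability at least $1-p$. Now
apply Theorem~\ref{thm:main} with $\wt=\theta^*$ and $\zeta=1/2$.
\end{proof}

\end{document}
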